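# Learning Acceptance Regions from Arbitrary Test Streams: The Exact Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued classifier lists every class whose acceptance region contains the observation, and an empty list signals an anomaly. Regions that keep the lists short are usually fitted to a sample from a fixed test distribution. We let the test points be arbitrary and arrive one at a time. Each round charges for an arbitrary subset of the listed labels, and class-specific coverage must hold in every round. For known class distributions, we determine the minimax regret over all horizons exactly, for every countable family of competitors. It is the value of a stopping problem in which all points come from the known classes, so new classes never raise it. If the competitors exceed the target coverage by $\varepsilon$, list at most $L$ of the $K$ labels and have joint VC dimension $D$, the regret is $O(LD\log(2KD/\varepsilon)/\varepsilon)$ at every horizon. For unknown class distributions and a separate VC family for each class, a conformal method has bounded regret with high probability under the same slack. Its coverage holds in finite samples when the stream is independent of the training data.

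## 1 Introduction

When classes overlap, a single predicted label is often wrong. Set-valued classifiers report all plausible labels instead. A standard formulation minimizes the ambiguity, or expected number of reported labels, while covering each class with probability at least $1-\gamma$ (Lei, 2014; Sadinle et al., 2019).

After deployment, class proportions change and new classes appear. Guan and Tibshirani (2022) and Wang and Qiao (2022) therefore contrast each training class with an unlabeled test sample. The Generalized Prediction Set method of the latter paper does so by constrained risk minimization. Its conclusion raises two questions: whether ambiguity can be controlled without a test sample, and whether the regions can be learned online. Wang and Qiao (2026) have since studied an online version with bandit feedback.

We treat both questions without any model for the test stream. This appears difficult, because online learning on arbitrary sequences normally requires a finite Littlestone dimension (Ben-David et al., 2009). Even intervals on the line fail that requirement. We show that, under class-specific coverage, the least favorable streams contain no anomalies at all. Their points are drawn from mixtures of the training classes.

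The article has four contributions.

1. For known class distributions and any countable family of competitors, we find the exact minimax regret and characterize all attainable regret bounds. The stream chooses which labels are charged, so the guarantee covers ambiguity, wrong labels and the size of each region.
2. We evaluate this quantity for competitors whose coverage exceeds the target by a positive slack. We obtain the sharp worst-case order for one class. For families with short lists and small joint VC dimension, the dependence on $K$ is logarithmic.
3. For unknown class distributions and separate VC families, we give a conformal method that solves one risk minimization per class and test point. Its regret matches the one-class order up to a confidence term.
4. For fixed $\gamma\le1/2$ and known class distributions, order $K^2$ test points suffice, and in the worst case are needed, to come within one label of the label-shift oracle at level $\gamma/2$.

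Section 2 reviews the background and Section 3 defines the methods. Section 4 states the guarantees, Section 5 solves three examples, and Section 6 concludes. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Set-valued classification with anomaly detection

Let $\mathcal X=\mathbb R^p$ and let $P_1,\dots,P_K$ be the class distributions. Put $\mu=\sum_kP_k$ and $p_k=dP_k/d\mu$, and write $P_kg=\int g\,dP_k$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

A *classifier* is a measurable map $\phi:\mathcal X\to[0,1]^K$, where $\phi_k(x)$ is the probability of listing $k$ at $x$. An acceptance region $A$ for class $k$ corresponds to $\phi_k=\mathbf 1_A$. The ambiguity under a test distribution $Q$ is $\sum_kQ\phi_k$.

Fix $\gamma\in(0,1)$. A classifier is *valid* if $P_k\phi_k\ge1-\gamma$ for all $k$. It has *slack* $\varepsilon\in[0,\gamma]$ if $P_k\phi_k\ge1-\gamma+\varepsilon$ for all $k$.

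### 2.2 Learning on arbitrary streams

Minimax duality expresses optimal regret as a supremum over all stochastic processes (Abernethy et al., 2009). In a few games a simple random process is least favorable. The classical cases are binary prediction (Cover, 1965) and finitely many experts with a loss budget (Abernethy et al., 2008), and these are the closest precedents for Theorem 1. Predicting by increments of a potential and characterizing attainable bounds are also established ideas (Rakhlin et al., 2012; Foster et al., 2015). What we add is that the coverage constraints identify the least favorable processes for every family of competitors.

VC dimension is known to suffice against arbitrary test points when a binary classifier may abstain (Goldwasser et al., 2020; Goel et al., 2023). Recent work treats unknown distributions, tight tradeoffs and agnostic labels (Yu and Blanchard, 2026; Blanchard et al., 2026; Montasser, 2026). Those papers give rates for mistakes and abstentions, and their sequential models provide label feedback. Online conformal prediction (Gibbs and Candès, 2021) uses label feedback to control long-run coverage. Our coverage holds in each round, and our ambiguity guarantees need no test labels.

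## 3 Methodology

### 3.1 Overview of methodology

For $S\subseteq[K]$ write $\phi(x,S)=\sum_{k\in S}\phi_k(x)$. In round $t$, a *learner* uses the earlier rounds to choose a valid classifier $\phi_t$. The stream then reveals a point $x_t$ and a set $S_t$ of charged labels, and the learner pays $\phi_t(x_t,S_t)$. Both $x_t$ and $S_t$ are arbitrary and may depend on $\phi_t$.

Three choices of $S_t$ are of particular interest.

- With $S_t=[K]$, the cost is the ambiguity and no label is ever observed.
- With $S_t=[K]\setminus\{y_t\}$, where the true label $y_t$ is revealed afterwards, the cost counts wrong labels.
- With $S_t=\{k\}$, the cost measures the region of class $k$.

Let $\Phi$ be a nonempty countable family of classifiers. Countability serves only to ensure measurability. Define
$$
\mathrm{Reg}_T(f)=\sum_{t\le T}\{\phi_t(x_t,S_t)-f(x_t,S_t)\},\qquad
\mathcal R(\Phi)=\inf_{\text{learners}}\ \sup_{T\ge0,\ \text{streams},\ f\in\Phi}\mathrm{Reg}_T(f).
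$$

Statements about true test labels use the following assumption, in which $Y_t=0$ denotes an anomaly.

**Assumption 1.** Given the past and $Y_t=k\in[K]$, the point $X_t$ has law $P_k$. The labels and the anomalous points are otherwise arbitrary.

### 3.2 Acceptance regions from a stopping problem

A *null law* is a distribution $\nu$ of a pair $(Z,S)$ such that, for some probability vector $\pi$,
$$
Z\sim\sum_k\pi_kP_k,\qquad \nu(Z\in A,\ k\in S)=\pi_kP_k(A)\quad\text{for all }k\text{ and }A.
$$
Thus $Z$ follows a label shift, and each label is charged with its posterior probability. The simplest case is $S=\{Y\}$ for a labeled draw $(Z,Y)$. Where classes overlap, several labels may be charged together. In all cases $\mathbb E_\nu|S|=1$.

A *plan* draws $(Z_i,S_i)$ from a null law $\nu_i$, chosen measurably from the earlier draws, and halts at a bounded stopping time $\tau\ge0$. For $h:\Phi\to\mathbb R$ bounded below, set
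$$
U(h)=\inf_{\text{plans}}\mathbb E\Big[\inf_{f\in\Phi}\Big\{h(f)+\sum_{i\le\tau}f(Z_i,S_i)\Big\}-(1-\gamma)\tau\Big].\tag{1}
$$

Let $e_{x,S}$ be the function $f\mapsto f(x,S)$. To attain a regret bound $B:\Phi\to\mathbb R$, the learner maintains $h_t=B+\sum_{i\le t}e_{x_i,S_i}$. It chooses any valid $\phi_t$ satisfying
$$
\phi_t(x,S)\le U(h_{t-1}+e_{x,S})-U(h_{t-1})\quad\text{for all }x\text{ and }S.\tag{2}
$$
We prove that such a classifier exists in every round whenever $B$ is attainable at all.

The rule is explicit for a *product family* $\Phi=\mathcal F_1\times\dots\times\mathcal F_K$, which is the decoupled setting of Wang and Qiao (2022). Let $U^k$ be (1) for the single class $(P_k,\mathcal F_k)$. Put $e_x(f)=f(x)$ and $h^k_t=\sum_{i\le t:\,k\in S_i}e_{x_i}$. The learner uses
$$
\phi_{t,k}(x)=U^k(h^k_{t-1}+e_x)-U^k(h^k_{t-1}).\tag{3}
$$

### 3.3 Learning from labeled samples

Now suppose that $P_k$ is unknown and that we have $2n$ independent observations from it. Let $\mathcal A_k$ be a countable family of regions containing $\mathcal X$, and fix $\varepsilon\in(0,\gamma)$. Let $N(A)$ and $N'(A)$ count the points outside $A$ in the first and second halves of the sample. For each class $k$, proceed as follows.

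1. Retain the regions with $N'(A)\le(\gamma-\varepsilon/2)n$.
2. On seeing $x_t$, let $A_t$ minimize $\sum_{i\le t}\mathbf 1_A(x_i)-N(A)+N'(A)$ over the retained regions. Break ties by a fixed enumeration.
3. List $k$ if $x_t\in A_t$. Otherwise omit $k$ with probability $\min\{1,\gamma(n+1)/(N(A_t)+1)\}$.

Step 2 treats $x_t$ symmetrically with the first half of the sample, as in the novelty detector of Marandon et al. (2024). It is also a be-the-leader step (Kalai and Vempala, 2005), perturbed by sample points as in Haghtalab et al. (2022).

## 4 Statistical learning theory

The class distributions are known to the learner in all results except Theorem 6.

**Theorem 1.** *For all $P_1,\dots,P_K$ and every nonempty countable family $\Phi$,*
$$
\mathcal R(\Phi)=\sup_{\mathrm{plans}}\mathbb E\Big[(1-\gamma)\tau-\inf_{f\in\Phi}\sum_{i\le\tau}f(Z_i,S_i)\Big].\tag{4}
$$
*More generally, let $B:\Phi\to\mathbb R$ be bounded below. Some learner has $\mathrm{Reg}_T(f)\le B(f)$ for all $T$, $f$ and streams if and only if $U(B)\ge0$. In that case rule (2) is feasible and attains $B$.*

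The right side of (4) measures how far empirical coverage can fall below its target on data from the known classes. It does not depend on how the competitors behave outside the training supports.

The lower bound also applies to the expected regret of randomized methods that are valid only on average, since averaging such a method gives a learner.

If the stream must always use $S_t=[K]$, then (4) remains an upper bound. It is still exact when $K=1$. It is also exact for *separated* classes, meaning that there are disjoint sets $\mathcal X_k$ with $P_k(\mathcal X_k)=1$ and every competitor has $f_k=0$ outside $\mathcal X_k$.

For product families, the plan reduces to ordinary optimal stopping.

**Theorem 2.** *Let $\Phi=\mathcal F_1\times\dots\times\mathcal F_K$ and define*
$$
V_k=\sup_\tau\ \mathbb E\sup_{f\in\mathcal F_k}\sum_{i\le\tau}\{1-\gamma-f(Z_i)\},
$$
*where the $Z_i$ are i.i.d. from $P_k$ and $\tau$ ranges over bounded stopping times. Then $\mathcal R(\Phi)=\sum_kV_k$. When this sum is finite, rule (3) attains it, with regret at most $V_k$ in each class.*

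With many classes, competitors often share parameters. The *joint VC dimension* of a $\{0,1\}$-valued family is the VC dimension of the sets $\{(x,k):f_k(x)=1\}$.

**Theorem 3.** *Suppose that the members of $\Phi$ are $\{0,1\}$-valued, have slack $\varepsilon>0$ and list at most $L$ labels at every point. If the joint VC dimension is at most $D$, where $D\ge1$, then*
$$
\mathcal R(\Phi)\lesssim\frac{LD}{\varepsilon}\log\frac{2KD}{\varepsilon}.
$$

Example 2 shows that the factor $\log K$ is necessary. The slack is what makes the regret bounded in $T$, and part (2) of the next theorem describes what happens without it.

For one class $(P,\mathcal F)$, put
$$
\Delta_n=\mathbb E\sup_{f\in\mathcal F}\sum_{i\le n}\{Pf-f(Z_i)\},\qquad n(u)=\inf\{n\ge1:\Delta_n\le un\}.
$$

**Theorem 4.** *Let $K=1$.*

*(1) If $Pf=1-\gamma+\varepsilon$ for all $f\in\mathcal F$, with $\varepsilon>0$, then*
$$\varepsilon\{n(2\varepsilon)-1\}\le\mathcal R(\mathcal F)\le\varepsilon\, n(\varepsilon).$$

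*(2) If $Pf=1-\gamma$ for all $f\in\mathcal F$, the minimax regret over at most $T$ rounds lies between $\Delta_T$ and $(1+1/\gamma)\Delta_T$.*

*(3) Let $\gamma\le1/2$, $0<\varepsilon\le\gamma/5$ and $d\ge1$. Over all $P$ and all countable families of regions with slack $\varepsilon$ and VC dimension at most $d$,*
$$
\sup\mathcal R(\mathcal F)\asymp\frac{d\gamma}{\varepsilon}\log\frac1\gamma.
$$

A learner could lower its ambiguity by using the slack to drop correct labels. The next result limits this effect to $\varepsilon T$ over all classes together.

**Proposition 5.** *Let $\Phi$ be a product of families of regions with slack $\varepsilon>0$ and VC dimension at most $d$, where $d\ge1$. There is a learner that sees no test labels and has the following property under Assumption 1. For each $f\in\Phi$, its expected number of wrong labels in $T$ rounds exceeds that of $f$ by at most*
$$\varepsilon T+O\big(Kd\gamma\log(e/\gamma)/\varepsilon\big).$$

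Every undetected anomaly receives a wrong label. Hence, if some competitor lists no wrong labels, the same expression bounds the expected number of undetected anomalies.

**Theorem 6.** *Consider the method of Section 3.3.*

*(1) If the stream satisfies Assumption 1 and is independent of the training data, then for all $n$, $t$ and $k$,*
$$\mathbb P(k\text{ is listed at }X_t\mid X_1,\dots,X_{t-1},Y_t=k)\ge1-\gamma.$$

*(2) Let $\gamma\le1/2$ and $\zeta\in(0,1)$, and let each $\mathcal A_k$ have VC dimension at most $d$, where $d\ge1$. Suppose that, for a sufficiently large universal constant $c_0$,*
$$n\ge c_0\gamma\varepsilon^{-2}\{d\log(1/\gamma)+\log(2K/\zeta)\}.$$
*With probability at least $1-\zeta$ over the training data,*
$$\#\{t\le T:k\text{ is listed at }x_t\}\le\#\{t\le T:x_t\in A\}+\varepsilon n/2$$
*for all streams, all $T$ and $k$, and all $A\in\mathcal A_k$ with $P_k(A)\ge1-\gamma+\varepsilon$.*

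At the smallest permitted $n$, this matches Theorem 4(3) apart from the confidence term.

Finally, we return to a fixed test distribution. Let $a^*(Q)$ be the least ambiguity under $Q$ among all classifiers with coverage at least $1-\gamma/2$ in each class.

**Theorem 7.** *Let $\gamma\le1/2$ and $K\ge9$. Suppose that $m\ge0$ unlabeled points are drawn independently from an unknown mixture $Q$ of $P_1,\dots,P_K$.*

*(1) For all $P_1,\dots,P_K$, some method always returns a valid classifier and has expected ambiguity at most $a^*(Q)+O\big(K^2/\{\gamma(m+1)\}\big)$ for every $Q$.*

*(2) There are $P_1,\dots,P_K$ with the following property. For every method that is valid on average under each mixture, some mixture $Q$ has $a^*(Q)\le1$, while the method's expected ambiguity is $\gtrsim K^2/\max(m,K)$.*

Thus a classifier that never sees test points can list order $K$ labels where the oracle lists one.

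## 5 Examples

**Example 1: two one-sided regions.** Let $K=1$ and take two regions with disjoint complements, each complement having probability $\alpha=\gamma-\varepsilon$, where $0<\varepsilon<\gamma$. Let $G_n$ be the difference between their miss counts.

Wald's identities give $\mathbb EG_\tau^2=2\alpha\,\mathbb E\tau$ and show that the expected payoff in (4) is $\mathbb E|G_\tau|/2-\varepsilon\,\mathbb E\tau$. Therefore
$$
\mathcal R=v:=\max_{b\in\{0,1,2,\dots\}}\Big(\frac b2-\frac{\varepsilon b^2}{2\alpha}\Big).
$$
The value is approached by truncating the first time at which $|G_n|$ equals the maximizer. With target coverage 95% and competitors at 96%, the minimax regret is exactly half a label. As $\varepsilon\to0$, we have $v\sim\alpha/(8\varepsilon)$.

**Example 2: many classes, one parameter.** Take $K$ separated classes, each with two regions as in Example 1. For $\theta\in\{0,\dots,K\}$, let $f^\theta$ use the first region when $k\le\theta$ and the second otherwise. Then $L=D=1$.

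A plan can perform binary search on $\theta$. It samples the class that halves the remaining candidates, stops as in Example 1, and keeps the half with more misses. Hence $\mathcal R(\Phi)\ge v\lfloor\log_2(K+1)\rfloor$.

**Example 3: stopping is essential.** Let $K=1$, let $P$ be nonatomic, and let $P(A_0)=1-\gamma$. Choose disjoint sets $E_j\subset A_0$ and $F_j\subset A_0^c$ of probabilities $q_j=c2^{-j}$ and $2q_j$, with $c$ small. Take the regions $A_0$ and $(A_0\setminus E_j)\cup F_j$ for $j\ge1$.

Let $G_{j,n}$ be the number of visits to $E_j$ minus the number of visits to $F_j$. The expected payoff is $\mathbb E\sup_j(G_{j,\tau})_+$. Since $u_+\le2\cdot2^{u/2}$,
$$\mathbb E(G_{j,n})_+\le\min\{nq_j,\ 2e^{-(3-2\sqrt2)nq_j}\}.$$
Summing over $j$ shows that the expected payoff is bounded over all deterministic sample sizes.

However, the first $b$ visits to $E_j\cup F_j$ all land in $E_j$ with probability $3^{-b}$, independently over $j$. Almost surely some $G_{j,n}$ reaches $b$. Stopping then, and letting $b$ grow, gives $\mathcal R=\infty$. So the stopping time in (4) cannot be replaced by a fixed sample size.

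## 6 Conclusion

Acceptance regions can be learned from the stream on which they are used, with coverage in every round and no model for new classes. For known class distributions, the minimax regret is determined exactly by a stopping problem on those distributions.

Three questions remain open. For plain ambiguity with overlapping classes, (4) is proved only as an upper bound. The exact learner need not be computationally efficient. Finally, Theorem 6 treats product families and does not give coverage on streams that depend on the training data.

## References

Abernethy, J., Agarwal, A., Bartlett, P. L., and Rakhlin, A. (2009), "A stochastic view of optimal regret through minimax duality," *COLT*.

Abernethy, J., Warmuth, M. K., and Yellin, J. (2008), "When random play is optimal against an adversary," *COLT*.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009), "Agnostic online learning," *COLT*.

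Blanchard, M., Edelman, E., Goel, S., Narayanan, S., and Yu, J. (2026), "Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections," arXiv:2611.28579.

Block, A., Rakhlin, A., and Shetty, A. (2024), "On the performance of empirical risk minimization with smoothed data," *COLT*.

Cover, T. M. (1965), "Behavior of sequential predictors of binary sequences," *Fourth Prague Conference on Information Theory*.

Foster, D. J., Rakhlin, A., and Sridharan, K. (2015), "Adaptive online learning," *NeurIPS*.

Gibbs, I. and Candès, E. (2021), "Adaptive conformal inference under distribution shift," *NeurIPS*.

Giné, E. and Guillou, A. (2001), "On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals," *Annales de l'IHP Probabilités et Statistiques*, 37, 503–522.

Goel, S., Hanneke, S., Moran, S., and Shetty, A. (2023), "Adversarial resilience in sequential prediction via abstention," *NeurIPS*.

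Goldwasser, S., Kalai, A. T., Kalai, Y. T., and Montasser, O. (2020), "Beyond perturbations: learning guarantees with arbitrary adversarial test examples," *NeurIPS*.

Guan, L. and Tibshirani, R. (2022), "Prediction and outlier detection in classification problems," *Journal of the Royal Statistical Society B*, 84, 524–546.

Haghtalab, N., Han, Y., Shetty, A., and Yang, K. (2022), "Oracle-efficient online learning for smoothed adversaries," *NeurIPS*.

Haghtalab, N., Roughgarden, T., and Shetty, A. (2021), "Smoothed analysis with adaptive adversaries," *FOCS*.

Har-Peled, S. and Sharir, M. (2011), "Relative $(p,\varepsilon)$-approximations in geometry," *Discrete & Computational Geometry*, 45, 462–496.

Kalai, A. and Vempala, S. (2005), "Efficient algorithms for online decision problems," *Journal of Computer and System Sciences*, 71, 291–307.

Lei, J. (2014), "Classification with confidence," *Biometrika*, 101, 755–769.

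Li, Y., Long, P. M., and Srinivasan, A. (2001), "Improved bounds on the sample complexity of learning," *Journal of Computer and System Sciences*, 62, 516–527.

Marandon, A., Lei, L., Mary, D., and Roquain, E. (2024), "Adaptive novelty detection with false discovery rate guarantee," *Annals of Statistics*, 52, 157–183.

Montasser, O. (2026), "Agnostic online learning with reliable abstention," arXiv:2611.37947.

Rakhlin, A., Shamir, O., and Sridharan, K. (2012), "Relax and randomize: from value to algorithms," *NeurIPS*.

Sadinle, M., Lei, J., and Wasserman, L. (2019), "Least ambiguous set-valued classifiers with bounded error levels," *Journal of the American Statistical Association*, 114, 223–234.

Wang, Z. and Qiao, X. (2022), "Learning acceptance regions for many classes with anomaly detection," arXiv:2209.09963.

Wang, Z. and Qiao, X. (2026), "Generalized prediction set with bandit feedback," arXiv:2611.20387.

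Yu, J. and Blanchard, M. (2026), "Distribution-free sequential prediction with abstentions," arXiv:2602.17918.

## Appendix A. Proofs

We first record the properties of $U$. Define $U_0(h)=\inf_fh(f)$ and
$$
U_{n+1}(h)=\min\Big\{U_0(h),\ \inf_{\nu\text{ null}}\mathbb E_\nu U_n(h+e_{Z,S})-(1-\gamma)\Big\}.\tag{5}
$$
By induction, $U_n$ is nondecreasing in $h$, and $U_n(h+a)=U_n(h)+a$ for constants $a$. Consequently,
$$0\le U_n(h+e_{x,S})-U_n(h)\le|S|.$$

Null laws have densities with respect to $\mu$ times counting measure. They therefore contain a countable subset $\mathcal N$ that is dense in total variation. We include in $\mathcal N$ the laws with $Z\sim P_k$ and $S=\{k\}$. The integrand in (5) has bounded oscillation, so the infimum may be taken over $\mathcal N$. Induction then shows that $U_n(h+\sum_ie_{x_i,S_i})$ is jointly measurable in the $x_i$.

By backward induction, $U_n$ equals (1) restricted to $\tau\le n$. Thus $U_n\downarrow U$, and from now on plans may be restricted to $\mathcal N$.

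If $U(h)$ is finite, put $g(x,S)=U(h+e_{x,S})-U(h)$. This function is measurable and nondecreasing in $S$. Bounded convergence in (5) gives
$$
0\le g(x,S)\le|S|,\qquad \mathbb E_\nu g(Z,S)\ge1-\gamma\quad\text{for every null law }\nu.\tag{6}
$$

**Lemma 1.** *If $g$ is measurable, nondecreasing in $S$ and satisfies (6), then some valid classifier has $\phi(x,S)\le g(x,S)$ for all $x$ and $S$.*

*Proof.* The classifiers that satisfy these inequalities $\mu$-almost everywhere form a nonempty, closed, bounded, convex subset of $L^2(\mu)^K$. This set is weakly compact. Its coverage vectors $(P_k\phi_k)_k$ therefore form a compact convex set $\mathcal K\subset\mathbb R^K$. Setting $\phi=0$ on a null set makes the inequalities hold everywhere.

Suppose that $\mathcal K$ does not meet $[1-\gamma,\infty)^K$. Strict separation gives a probability vector $\pi$ such that $\pi^\top u<1-\gamma$ for all $u\in\mathcal K$.

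At each $x$, put $a_k=\pi_kp_k(x)$. Linear programming duality gives
$$
\max\Big\{\sum_ka_ky_k:\ y\ge0,\ \sum_{k\in S}y_k\le g(x,S)\ \ \forall S\Big\}
=\min\Big\{\sum_{S\ne\emptyset}w_S\,g(x,S):\ w\ge0,\ \sum_{S\ni k}w_S\ge a_k\ \ \forall k\Big\}.
$$
We may require $\sum_{S\ni k}w_S=a_k$ on the right. Indeed, moving surplus weight from $S$ to $S\setminus\{k\}$ leaves the other constraints unchanged and, by monotonicity, does not raise the objective. Choose optimal solutions $y(x)$ and $w(x)$ measurably, by taking the first optimal basic solution in a fixed order.

The equalities imply $\sum_{S\neq\emptyset}|S|w_S=\sum_ka_k$. Hence
$$w_\emptyset:=\sum_ka_k-\sum_{S\ne\emptyset}w_S\ge0,$$
and $(w_S(x))$ is the density of a null law $\nu$ with weights $\pi$.

Since $y_k\le g(x,\{k\})\le1$, the map $y$ is a classifier whose coverage vector lies in $\mathcal K$. Integrating the duality identity gives
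$$\mathbb E_\nu g=\sum_k\pi_kP_ky_k<1-\gamma,$$
which contradicts (6). ∎

**Proof of Theorem 1.** Suppose that $U(B)\ge0$. Since $h_t\ge B$, every $U(h_t)$ is finite, and Lemma 1 makes (2) feasible. Telescoping gives, for every $f$,
$$
\sum_{t\le T}\phi_t(x_t,S_t)\le U(h_T)-U(B)\le h_T(f)=B(f)+\sum_{t\le T}f(x_t,S_t).
$$

Conversely, suppose that $U(B)<0$, so that $U_n(B)<0$ for some $n$. Fix a learner. Consider a history with total payment $a$ and current function $h$. We claim that if $U_j(h)<a$, then the bound $B$ can be violated within $j$ further rounds.

If $U_0(h)<a$, it is violated already. Otherwise $j\ge1$, and (5) gives a null law $\nu$ with
$$\mathbb E_\nu U_{j-1}(h+e_{Z,S})<a+1-\gamma.$$
The learner's next classifier is valid, so $\mathbb E_\nu\phi(Z,S)=\sum_k\pi_kP_k\phi_k\ge1-\gamma$. With positive $\nu$-probability, therefore,
$$U_{j-1}(h+e_{Z,S})<a+\phi(Z,S).$$
Playing such a pair proves the claim by induction. Applying it to the empty history shows that $B$ is not attainable.

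For constant $B$ we have $U(B)=B+U(0)$, which yields (4).

For separated classes, the pairs above can be chosen with $x\in\mathcal X_k$ and $S=\{k\}$. Apply the argument to a learner that ignores $S_t$, and then enlarge each $S_t$ to $[K]$. The competitors' costs are unchanged and the learner's cost does not decrease. This proves the remark on plain ambiguity. When $K=1$, every null law already has $S=[K]$. ∎

**Proof of Theorem 2.** For one class, the only null law is $Z\sim P_k$ with that class charged. Thus $U^k(0)=-V_k$. If $V_k<\infty$, then (6) shows that (3) lies in $[0,1]$ and is valid. Telescoping over the rounds with $k\in S_t$ bounds the cost of class $k$ by
$$U^k(h_T^k)-U^k(0)\le h^k_T(f)+V_k.$$

For the lower bound, run one stopping rule for each class in succession, with $Z\sim P_k$ and $S=\{k\}$. The payoffs add because $\Phi$ is a product. Hence (4) is at least $\sum_kV_k$. ∎

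The next lemma removes the stopping time. Write $\nu f=\mathbb E_\nu f(Z,S)$ and set
$$
\Delta_n=\sup_{\text{plans with }\tau\equiv n}\mathbb E\sup_{f\in\Phi}\sum_{i\le n}\{\nu_if-f(Z_i,S_i)\}\ \ge0.
$$
For $K=1$ this agrees with the definition in Section 4.

**Lemma 2.** *If every member of $\Phi$ has slack $\varepsilon\ge0$ and $\Delta_n\le\varepsilon n$, then $\mathcal R(\Phi)\le\Delta_n$.*

*Proof.* Fix a plan and continue it arbitrarily after $\tau$. The process
$$M_j=\sup_f\sum_{i\le j}\{\nu_if-f(Z_i,S_i)\}$$
is a submartingale. Since $\nu_if\ge1-\gamma+\varepsilon$, the payoff in (4) is at most $M_\tau-\varepsilon\tau$.

Put $J=\lceil\tau/n\rceil$ and divide time into blocks of length $n$. The event $\{J\ge j\}$ is determined before block $j$. Given the past, the supremum within that block has mean at most $\Delta_n$. Optional stopping and subadditivity of the supremum give
$$
\mathbb EM_\tau\le\mathbb EM_{nJ}\le\Delta_n\mathbb EJ\le\Delta_n(\mathbb E\tau/n+1)\le\varepsilon\,\mathbb E\tau+\Delta_n.
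$$
Now apply Theorem 1. ∎

**Proof of Theorem 3.** We bound $\Delta_n$ using the coupling idea of Haghtalab et al. (2021), combined with symmetrization as in Block et al. (2024).

A null law has a density $w$ with $\sum_Sw_S=\sum_k\pi_kp_k\le1$. Let $W_1,W_2,\dots$ be i.i.d. from $\mu/K$. Using an independent uniform variable, mark $W_j$ with $S$ with probability $w_S(W_j)$, and discard it otherwise. A point is kept with probability $1/K$, and a kept pair has the given null law.

At step $i$ of a plan, scan fresh points until two pairs have been kept for $\nu_i$. A fair coin makes one of them the actual draw $(Z_i,S_i)$ and the other a copy $(Z_i',S_i')$. Let $\Lambda$ be the total number of points scanned in $n$ steps, so that $\mathbb E\Lambda=2nK$.

Given all the actual draws, the $i$th copy has law $\nu_i$. With $\delta_i(f)=f(Z'_i,S'_i)-f(Z_i,S_i)$, Jensen's inequality gives
$$
\mathbb E\sup_f\sum_{i\le n}\{\nu_if-f(Z_i,S_i)\}\le\mathbb E\sup_f\sum_{i\le n}\delta_i(f).
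$$

For $\lambda>0$, set
$$\Gamma(f)=\lambda\sum_i\delta_i(f)-\frac{\lambda^2}2\sum_i\delta_i(f)^2,\qquad \Gamma=\sup_f\Gamma(f).$$
Condition on all the $W_j$ and the uniform variables. Each $\delta_i(f)$ is then a fair sign times a quantity determined by the earlier coins. Since $\cosh u\le e^{u^2/2}$, the conditional mean of $e^{\Gamma(f)}$ is at most one.

By Sauer's lemma, $\Phi$ has at most $(mK+1)^D$ patterns on $\{W_1,\dots,W_m\}\times[K]$. Choose one representative of each. On $\{\Lambda=m\}$ the supremum is attained at a representative, so
$$\mathbb E[e^\Gamma\mathbf 1\{\Lambda=m\}]\le(mK+1)^D.$$
It follows that
$$
\mathbb E\big[e^\Gamma(\Lambda K+1)^{-D-2}\big]\le\sum_{m\ge1}(m+1)^{-2}<1.
$$
Two applications of Jensen's inequality give $\mathbb E\Gamma\le H:=(D+2)\log(2nK^2+1)$.

For every $f$ we have $\delta_i(f)^2\le L(|S_i|+|S_i'|)$, and the right side has mean $2L$. Thus $\Delta_n\le H/\lambda+\lambda nL$. Optimizing over $\lambda$ yields $\Delta_n\le2\sqrt{nLH}$.

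We may assume $L\le K$. Then $\Delta_n\le\varepsilon n$ for some $n\lesssim LD\varepsilon^{-2}\log(2KD/\varepsilon)$, and Lemma 2 completes the proof. ∎

The remaining proofs use two published inequalities. Both concern a countable family of sets $E$ with VC dimension at most $d$, where $d\ge1$, and the empirical measure $\widehat P_n$ of an i.i.d. sample from $P$.

- **(F1)** If every set has $P(E)\le\beta\le1$, then
$$\mathbb E\sup_E n|\widehat P_n(E)-P(E)|\lesssim\sqrt{n\beta d\log(e/\beta)}+d\log(e/\beta).$$
This follows from Giné and Guillou (2001, Proposition 2.1) and the standard VC entropy bound.
- **(F2)** Let $\beta\in(0,1/2]$ and $a,\delta\in(0,1)$. Suppose that $n$ is at least a universal multiple of $a^{-2}\beta^{-1}\{d\log(1/\beta)+\log(1/\delta)\}$. With probability at least $1-\delta$, every set satisfies $|\widehat P_n(E)-P(E)|\le a\max\{P(E),\beta\}$ (Li et al., 2001; Har-Peled and Sharir, 2011).

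**Proof of Theorem 4.** (1) Lemma 2 gives the upper bound. For $n<n(2\varepsilon)$, the plan $\tau\equiv n$ has expected payoff $\Delta_n-\varepsilon n\ge\varepsilon n$.

(2) The plan $\tau\equiv T$ shows that $U_T(0)\le-\Delta_T$. The converse argument of Theorem 1 then gives the lower bound within $T$ rounds.

For the upper bound, put $\varepsilon=\Delta_T/T$. If $\gamma+\varepsilon\ge1$, the constant classifier $1-\gamma$ pays at most $\Delta_T$. Otherwise, Theorem 1 and Lemma 2 at level $\gamma+\varepsilon$ give a learner with regret at most $\Delta_T$. Replace its classifiers by
$$\phi_t+\frac{\varepsilon}{\gamma+\varepsilon}(1-\phi_t).$$
These are valid at level $\gamma$, and the added cost is at most $T\varepsilon/\gamma=\Delta_T/\gamma$.

(3) Apply (F1) to the complements of the regions, with $\beta=\gamma$. It gives $\Delta_n\le\varepsilon n$ for some $n\lesssim d\gamma\varepsilon^{-2}\log(e/\gamma)$. Lemma 2 yields the upper bound.

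For the lower bound, put $\alpha=\gamma-\varepsilon$ and $\ell=\lfloor\log_2(1/\gamma)\rfloor$. Take $d$ blocks of $2^\ell$ atoms, each atom of mass $\alpha/d$, and put the remaining mass on one further point. The regions omit exactly one atom from each block. They have slack $\varepsilon$ and VC dimension $d$.

Let $s=\lceil d\alpha/(32\varepsilon^2)\rceil$, and let $G$ be the difference between the counts of two atoms in $s$ draws. Then
$$\sigma^2:=\mathbb EG^2=\frac{2\alpha s}d\ge\frac{\alpha^2}{16\varepsilon^2}\ge1,\qquad \mathbb EG^4\le\sigma^2+3\sigma^4\le4\sigma^4.$$
Hölder's inequality gives $\mathbb E|G|\ge\sigma/2\ge\alpha/(8\varepsilon)$.

Let $m_j$ be the expected largest centered count among $2^j$ atoms after $js$ draws, so that $m_1=\mathbb E|G|/2$. Select the best atom in each half using the first $(j-1)s$ draws. Then choose between these two using only the last $s$ draws, breaking ties by a fair coin. Given the earlier draws, each is chosen with probability $1/2$. Hence $m_j\ge m_{j-1}+m_1$.

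The plan $\tau\equiv\ell s$ therefore has expected payoff
$$
dm_\ell-\varepsilon\ell s\ge\ell\Big(\frac{d\alpha}{32\varepsilon}-\varepsilon\Big)\ge\frac{\ell d\gamma}{200\varepsilon}.
$$
The last step uses $\varepsilon\le1/10$, $\alpha\ge4\varepsilon$ and $\alpha\ge4\gamma/5$. ∎

**Proof of Proposition 5.** Replace each $f_k$ by
$$\bar f_k=\frac{1-\gamma+\varepsilon}{P_kf_k}\,f_k\le f_k.$$
This does not increase the absolute deviations in (F1). As in Theorem 4(3), the scaled families have $V_k\lesssim d\gamma\log(e/\gamma)/\varepsilon$.

Run rule (3) for these families with $S_t=[K]$. Then $\sum_t\{\phi_{t,k}(X_t)-\bar f_k(X_t)\}\le V_k$. Each term with $Y_t=k$ has conditional mean at least $-\varepsilon$. Therefore
$$
\mathbb E\sum_{t\le T:\,Y_t\ne k}\{\phi_{t,k}(X_t)-f_k(X_t)\}\le V_k+\varepsilon\,\mathbb E\,\#\{t\le T:Y_t=k\}.
$$
Summing over $k$ proves the claim. ∎

**Proof of Theorem 6.** (1) Condition on $Y_t=k$, the earlier stream, the second half of the sample, and the multiset formed by $X_t$ and the first half. The quantity $\mathbf 1_A(X_t)-N(A)$ equals one minus the number of these $n+1$ points outside $A$. Thus the conditioning determines $A_t$.

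Suppose that $u$ of the points lie outside $A_t$. By exchangeability, $X_t$ is one of them with probability $u/(n+1)$, and in that case $N(A_t)+1=u$. Step 3 therefore omits $k$ with probability at most $\gamma$.

(2) Apply (F2) to the complements of the regions in all $2K$ half-samples, with $\beta=\gamma$, $a=\varepsilon/(8\gamma)$ and $\delta=\zeta/(2K)$. Work on the event where all these bounds hold.

Every region with coverage at least $1-\gamma+\varepsilon$ is retained. Every retained region has $P_k(A^c)\le\gamma$, since otherwise $N'(A)>(\gamma-\varepsilon/8)n$. For $c_0$ large we also have $\varepsilon n\ge4$. Retained regions consequently satisfy
$$|N(A)-N'(A)|\le\varepsilon n/4,\qquad N(A)+1\le(\gamma-\varepsilon/4)n+1\le\gamma(n+1).$$
Thus $k$ is listed exactly when $x_t\in A_t$.

Let $G_t$ be the minimum in step 2. Then $G_t-G_{t-1}\ge\mathbf 1_{A_t}(x_t)$. For every retained $A$,
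$$
\sum_{t\le T}\mathbf 1_{A_t}(x_t)\le G_T-G_0\le\sum_{t\le T}\mathbf 1_A(x_t)+\varepsilon n/2.\qquad∎
$$

**Proof of Theorem 7.** (1) For each rational probability vector $\pi$, let $q=\sum_j\pi_jp_j$. By the Neyman–Pearson lemma, an optimal acceptance function for class $k$ at level $\gamma/2$ is a convex combination of $\mathbf 1\{q<cp_k\}$ and $\mathbf 1\{q\le cp_k\}$, for some $c\ge0$. Let $\mathcal F_k$ contain one such function for each $\pi$.

Both types of sets are halfspaces in $(p_1(x),\dots,p_K(x))$, and each type has VC dimension at most $K$. Hence (F1) with $\beta=1$ gives $\Delta_n\lesssim\sqrt{nK}+K$. Lemma 2 with $\varepsilon=\gamma/2$ then gives $V_k\lesssim K/\gamma$.

Run rule (3) on the $m$ test points with $S_t=[K]$, and return the average of $\phi_1,\dots,\phi_{m+1}$. This classifier is valid. Add one further independent test point and take expectations in the regret bound. The expected ambiguity is at most
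$$\inf_{f\in\Phi}\sum_kQf_k+\frac{1}{m+1}\sum_kV_k.$$
The infimum equals $a^*(Q)$, because rational mixtures approximate $Q$ in total variation.

(2) Put $J=\lfloor(K-1)/2\rfloor$, $b=\lfloor J/4\rfloor$ and $w=1/\{4\max(m,J)\}$. Define the classes as follows.

- Classes $1,\dots,J$ are point masses at distinct points $z_1,\dots,z_J$.
- Each of the next $J$ classes, called diffuse, spreads mass $2\gamma$ uniformly over these points and puts the rest on a private point.
- The remaining classes are point masses at private points.

Choose $I\subset[J]$ uniformly among the sets of size $b$. Give weight $w$ to each class in $I$ and the remaining weight to class $K$. A diffuse class can omit all $z_j$ with $j\in I$ at miscoverage $2\gamma b/J\le\gamma/2$. Hence $a^*(Q)\le1$.

Let $O\subseteq I$ index the points $z_j$ seen in the sample. Then $\mathbb E|I\setminus O|\ge b(1-mw)\ge3b/4$. Given the sample, each $j\notin O$ belongs to $I$ with probability $(b-|O|)/(J-|O|)\le b/J$.

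For a diffuse class $k$, validity on average gives $\mathbb E\sum_{j\le J}\{1-\phi_k(z_j)\}\le J/2$. Consequently,
$$
\mathbb E\,Q\phi_k\ge w\,\mathbb E\sum_{j\in I\setminus O}\phi_k(z_j)\ge w\Big(\frac{3b}4-\frac bJ\cdot\frac J2\Big)=\frac{wb}4.
$$
Summing over the diffuse classes, the expected ambiguity is at least $Jwb/4\gtrsim K^2/\max(m,K)$ on average over $I$. The same bound therefore holds for some $I$. ∎
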